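# LOCAL CONVERGENCE AND SPURIOUS ATTRACTORS OF THE EXTENDED QZ METHOD FOR THE CANONICAL POLYADIC DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended QZ method is used to compute a Simultaneous Generalized Schur Decomposition (SGSD), from which a Canonical Polyadic Decomposition (CPD) is then recovered. We analyze it on complex tensors that have an exact CPD. If the first two factor matrices have full column rank and the third has no zero column, the method converges locally. Its rate is governed by the squared cosines between the columns of the third factor matrix alone. Global convergence is false. For every sufficiently large $R$ divisible by ten, we construct an $R\times R\times R$ CPD on which a Haar random start leaves a constant relative residual after every sweep, except with probability at most $e^{-cR}$. The condition numbers of its factor matrices are bounded by an absolute, though very large, constant. Finally, for an open set of ill-conditioned factor matrices, the SGSD cost function has at least $\exp(R^2/2-O(R\log R))$ strict local minima but only $R!$ global minima. The order $R^2$ of this exponent is optimal.

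**Key words.** tensor, canonical polyadic decomposition, simultaneous generalized Schur decomposition, extended QZ method, local convergence, spurious local minima.

## 1. Introduction

Van der Veen and Paulraj [12] introduced the extended QZ method to triangularize several square matrices simultaneously. De Lathauwer, De Moor and Vandewalle [5] developed the SGSD into a general approach to the CPD. Sørensen, De Lathauwer, Comon, Icart and Deneire [10] extended the iteration to rectangular matrices and showed how to recover the CPD from the triangular factors under weaker rank conditions. The appeal of this approach is that it replaces an approximation problem that may have no solution by one over a compact set. Its recovery procedures all assume that the unitary factors have been found. This paper asks whether the iteration finds them.

We are not aware of an earlier convergence theorem for the extended QZ method. Perturbation bounds for simultaneous triangularization are given in [4, 5], but they concern the solutions rather than this iteration. Mehl [8] analyzed the asymptotic convergence of nonsymmetric Jacobi methods. The ordering of subdiagonal entries from the lower left corner, which we use in section 3, is familiar from that work and from Schur perturbation theory. For least-squares fitting of the CPD itself, convergence results can be found in [7, 11] and spurious minima, in the symmetric case, in [2].

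We obtain three results for complex tensors with an exact CPD.

1. If the first two factor matrices have full column rank and the third has no zero column, the method converges locally, and we compute the spectrum of its linearization (Theorems 3.1 and 3.2). This covers the rectangular case and the case of proportional columns considered in [10].
2. The method can be attracted to a pair of unitary matrices that does not triangularize the tensor, already for $R=5$ (Theorem 5.2). On a family of larger tensors with uniformly bounded condition numbers, exponentially many random restarts are needed (Theorem 6.2).
3. Local minimization of the SGSD cost has its own obstruction. For suitable ill-conditioned factor matrices there are at least $\prod_{j=1}^{R-1}\binom Rj$ strict local minima (Theorem 7.1).

The remainder of this section fixes notation. Section 2 describes the method and section 3 proves local convergence. Section 4 introduces the graded tensors used in all our examples. Sections 5 and 6 treat spurious attractors and random starts, and section 7 treats local minima. Section 8 concludes.

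### 1.1. Notation

A tensor $\mathcal X\in\mathbb C^{I\times J\times K}$ has slices $X_1,\dots,X_K\in\mathbb C^{I\times J}$ and Frobenius norm $\|\mathcal X\|$. For $z\in\mathbb C^J$ we put
$$\mathcal X[z]=[X_1z,\dots,X_Kz]\in\mathbb C^{I\times K}.$$
We write $\langle u,v\rangle=v^Hu$, $u*v$ for the entrywise product, and $z(i)$ for an entry of $z$. The diagonal matrix formed from row $k$ of $C$ is $D_k(C)$.

Matrices with orthonormal columns are identified when they differ by column phases. The resulting real analytic manifold of $n\times R$ matrices is denoted by $\mathbb F_n$. "Analytic" always means real analytic.

### 1.2. Canonical Polyadic Decomposition (CPD)

We consider tensors
$$X_k=A\,D_k(C)\,B^T,\qquad k=1,\dots,K. \tag{1.1}$$
Throughout, $A\in\mathbb C^{I\times R}$ and $B\in\mathbb C^{J\times R}$ have full column rank, and the columns $c_r$ of $C\in\mathbb C^{K\times R}$ are nonzero. Note that
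$$\mathcal X[z]=A\,\mathrm{diag}(B^Tz)\,C^T. \tag{1.2}$$

### 1.3. Simultaneous Generalized Schur Decomposition (SGSD)

For $Q\in\mathbb F_I$ and $Z\in\mathbb F_J$, define the fibres $t_{ij}=(q_i^HX_kz_j)_{k=1}^K$ and the cost
$$f(Q,Z)=\|\mathcal X\|^2-\sum_{i\le j}\|t_{ij}\|^2 .$$
Our $Z$ is the conjugate of the one in [10]. If $I=J=R$, then $f=\sum_{i>j}\|t_{ij}\|^2$. A pair with $f=0$ is an *exact SGSD*.

A thin QR factorization of $A$ and a thin QL factorization of $\bar B$ give an exact SGSD $(Q_*,Z_*)$, in which $t_{rr}$ is a nonzero multiple of $c_r$. Every ordering of the $R$ terms gives such a pair. If no two columns of $C$ are proportional, these $R!$ pairs are the only exact SGSDs [10, Proposition 2.2].

## 2. The extended QZ method

A *sweep* of Algorithm 1 in [10] consists of two steps. The *Q-step* computes, for $r=1,\dots,R$,
$$q_r=\operatorname{argmax}\Big\{\sum_k|q^HX_kz_r|^2:\ \|q\|=1,\ q\perp q_1,\dots,q_{r-1}\Big\}. \tag{2.1}$$
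The *Z-step* then computes, for $r=R,\dots,1$,
$$z_r=\operatorname{argmax}\Big\{\sum_k|q_r^HX_kz|^2:\ \|z\|=1,\ z\perp z_{r+1},\dots,z_R\Big\}. \tag{2.2}$$
Each maximizer is a dominant singular vector. We denote the map from the old $Z$ to the new $Z$ by $\Psi$.

The Z-step is the Q-step for the slices $X_k^H$, with the order reversed. The Q-step makes sense for any list of nonzero input vectors and depends only on their directions.

We call a step *regular* if all its maxima are positive and all its maximizers are unique up to phase. Regularity is an open condition. The output of a regular step is analytic in the input and in $\mathcal X$.

The vector $q_j$ is an eigenvector of the compression of $\mathcal X[z_j]\mathcal X[z_j]^H$ to a subspace that contains every $q_i$ with $i>j$. This and the corresponding fact for the Z-step give, for $i>j$,
$$\langle t_{ij},t_{jj}\rangle=0\ \text{ after a Q-step},\qquad \langle t_{ij},t_{ii}\rangle=0\ \text{ after a Z-step}. \tag{2.3}$$

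There is one simple situation in which the method converges globally.

**PROPOSITION 2.1.** *If both $A$ and $C$ in (1.1) have orthogonal columns, then for almost every initial $Z$ the first sweep returns an exact SGSD.*

*Proof.* By (1.2),
$$\mathcal X[z]\mathcal X[z]^H=\sum_r|b_r^Tz|^2\|c_r\|^2a_ra_r^H.$$
For almost every $z$, the eigenvalues belonging to $a_1,\dots,a_R$ are positive and distinct. Hence $q_j$ is proportional to $a_{\pi(j)}$ for a permutation $\pi$, and every $q_j^HX_k$ is a multiple of $b_{\pi(j)}^T$. The Z-step is then the QL factorization of $[\bar b_{\pi(1)},\dots,\bar b_{\pi(R)}]$. □

## 3. Local convergence

For $r<s$, let
$$\gamma_{rs}=\frac{|\langle c_r,c_s\rangle|^2}{\|c_r\|^2\|c_s\|^2}.$$
Let $\mu$ be the largest $\gamma_{rs}$ that is smaller than one, with $\mu=0$ if there is none.

**THEOREM 3.1.** *For the tensor (1.1), the map $\Psi$ is analytic near $Z_*$ and fixes $Z_*$. The eigenvalues of its derivative at $Z_*$, as a real linear map, are the numbers $\gamma_{rs}$, each counted twice, together with zeros if $J>R$. In particular, they do not depend on $A$ or $B$. If $C$ has orthogonal columns, the $R$th power of the derivative is zero.*

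*Proof.* At $(Q_*,Z_*)$, every matrix whose dominant singular vector is required in (2.1) or (2.2) has rank one. Both steps are therefore regular and reproduce the pair.

Positivity of the maxima forces $q_r\in\operatorname{Col}(A)$ and $z_r\in\operatorname{Col}(\bar B)$. Thus $\Psi$ maps into the submanifold on which $\operatorname{Col}(Z)=\operatorname{Col}(\bar B)$, and the directions transverse to it contribute zero eigenvalues. It remains to treat the case $I=J=R$. After unitary changes of basis, $Q_*=Z_*=I$ and the slices are upper triangular.

To first order, write $Q^H=I+\xi-\xi^H$ and $Z=I+\eta-\eta^H$, with $\xi$ and $\eta$ strictly lower triangular. For $i>j$ the unperturbed fibre is zero, and its first-order change is
$$\dot t_{ij}=\xi_{ij}t_{jj}+\eta_{ij}t_{ii}+\sum_{k<j}\xi_{ik}t_{kj}+\sum_{l>i}\eta_{lj}t_{il}. \tag{3.1}$$
Call $i-j$ the *depth* of position $(i,j)$. Both sums in (3.1) involve only unknowns of greater depth. By descending induction on the depth, the first equation in (2.3) gives
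$$\xi_{ij}=-\frac{\langle t_{ii},t_{jj}\rangle}{\|t_{jj}\|^2}\,\eta_{ij}+(\text{entries of }\eta\text{ of greater depth}). \tag{3.2}$$
Here and below, the parenthesis stands for a complex linear combination. In the same way, the second equation in (2.3) gives, for the new value $\eta'$,
$$\eta'_{ij}=-\frac{\langle t_{jj},t_{ii}\rangle}{\|t_{ii}\|^2}\,\xi_{ij}+(\text{entries of }\xi\text{ of greater depth}).$$
Since $t_{rr}$ is proportional to $c_r$, we obtain
$$\eta'_{ij}=\gamma_{ji}\,\eta_{ij}+(\text{entries of }\eta\text{ of greater depth}).$$
This is a triangular complex linear map with diagonal entries $\gamma_{rs}$.

There are $R-1$ depths. If all $\gamma_{rs}$ vanish, the $(R-1)$st power of this map is therefore zero. One further power accounts for the transverse directions. □

Proportional columns of $C$ produce the eigenvalue one. The next theorem shows that they do not prevent convergence.

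**THEOREM 3.2.** *For the tensor (1.1) and every $\rho\in(\mu,1)$, there is a neighbourhood of $Z_*$ from which the method converges to an exact SGSD, with error $O(\rho^n)$ after $n$ sweeps. If $C$ has orthogonal columns, then*
$$\operatorname{dist}(\Psi^R(Z),Z_*)=O(\operatorname{dist}(Z,Z_*)^2).$$

*Proof.* Let $p$ be the number of pairs with $\gamma_{rs}=1$. Rescale the factors so that proportional columns of $C$ are equal. Let $F$ be unit lower triangular, with off-diagonal entries allowed only at these $p$ pairs. Then $F$ commutes with every $D_k(C)$, so $(AF,BF^{-T},C)$ is another CPD of $\mathcal X$.

The flag spanned by the trailing columns of $BF^{-T}$ determines $F$ analytically. We thus obtain a manifold of fixed points through $Z_*$, of real dimension $2p$, all of which give exact SGSDs. Choose coordinates $(u,v)$ centred at $Z_*$ in which this manifold is $v=0$. Then
$$\Psi(u,v)=\big(u+O(\|v\|),\ Nv+O(\|(u,v)\|\,\|v\|)\big).$$
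The manifold accounts for all $2p$ eigenvalues equal to one, so $N$ has spectral radius $\mu$. Choose a norm in which $\|N\|<\rho$.

As long as the iterates stay near zero, each sweep multiplies $\|v\|$ by at most $\rho$. The increments of $u$ are bounded by a geometric series. Hence iterates that start close enough do stay near zero, and they converge at the stated rate.

The last assertion follows from Theorem 3.1 and Taylor's theorem. □

**COROLLARY 3.3.** *Suppose that no two columns of $C$ are proportional, and let $\rho\in(\mu,1)$. There is a neighbourhood $\mathcal N$ of $Z_*$ such that, for every sufficiently small tensor $\mathcal E$, the method applied to $\mathcal X+\mathcal E$ converges from all of $\mathcal N$ to one fixed point, with error $O(\rho^n)$. This point is at distance $O(\|\mathcal E\|)$ from $Z_*$.*

*Proof.* In a suitable norm, $\Psi$ is a contraction with constant smaller than $\rho$ on a small closed ball about $Z_*$. It depends analytically on the tensor. Apply the contraction theorem with parameters. □

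For $I=J=R$, suitable starting values are available. Fix two combinations of the slices whose noise-free pencil is regular and has distinct eigenvalues. For small $\mathcal E$, the generalized Schur vectors of the perturbed pencil lie in the neighbourhood $\mathcal N$ of one of the $R!$ exact solutions. The following sections show that such an initialization cannot in general be replaced by a random one.

## 4. Graded tensors

From now on the slices are square. In this section they have size $n\times n$, with $R=n$ and indices $0,\dots,n-1$. Given a tensor $\mathcal H$ with fibres $h_{ij}$ and a number $\tau>0$, put
$$X_k=\Delta H_k\Delta^{-1},\qquad \Delta=\operatorname{diag}(1,\tau,\dots,\tau^{n-1}). \tag{4.1}$$

For unit lower triangular $L$ and $M$, define unitary $Q,Z$ and upper triangular $U,V$ with positive diagonals by
$$Q^H=U\,(\Delta L\Delta^{-1}),\qquad Z=(\Delta M\Delta^{-1})\,V.$$
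For fixed $\tau>0$, the matrices $L$ and $M$ are coordinates on open subsets of $\mathbb F_n$.

The entries $\tau^{i-j}l_{ij}$ of $\Delta L\Delta^{-1}$ are polynomial in $\tau$, and this matrix equals $I$ at $\tau=0$. Hence $U$ extends analytically to $\tau=0$. So does $\tilde U=\Delta^{-1}U\Delta$, whose entries are $\tau^{j-i}u_{ij}$ with $j\ge i$. We have $\tilde U=I$ whenever $\tau=0$ or $L=I$. The corresponding statements hold for $\tilde V=\Delta^{-1}V\Delta$. Moreover,
$$Q^H\Delta=\Delta\tilde UL,\qquad \Delta^{-1}Z=M\tilde V\Delta^{-1}. \tag{4.2}$$
Consequently
$$t_{ij}=\tau^{i-j}s_{ij}(L,M,\tau), \tag{4.3}$$
where $s_{ij}$ are the fibres of the slices $\tilde ULH_kM\tilde V$. They are analytic also at $\tau=0$, where they reduce to the fibres of $LH_kM$.

The next lemma shows that the maximizations themselves have an analytic limit.

**LEMMA 4.1.** *Let each of $Y^0_0,\dots,Y^0_{n-1}\in\mathbb C^{n\times K}$ have nonzero, mutually orthogonal rows. There is an analytic map $\Lambda(Y,\tau)$, defined near $(Y^0,0)$ and satisfying $\Lambda(Y^0,\tau)=I$, with the following property. For $\tau>0$, the successive maximization of $\|q_j^H\Delta Y_j\|$ over unit vectors $q_j\perp q_0,\dots,q_{j-1}$ is regular, and its output has coordinate $L=\Lambda(Y,\tau)$.*

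*Proof.* Consider the equations stating that rows $i$ and $j$ of $\tilde ULY_j$ are orthogonal for all $i>j$. They hold at $Y=Y^0$, $L=I$, for every $\tau$.

At this point and $\tau=0$, the derivative of equation $(i,j)$ in the direction $L=I+\xi$ is $\xi_{ij}$ times the squared norm of row $j$ of $Y_j^0$. The implicit function theorem therefore gives an analytic solution $\Lambda$.

For the corresponding $Q$, equation (4.2) gives $Q^H\Delta Y_j=\Delta\tilde ULY_j$. Row $j$ of this matrix has norm of exact order $\tau^j$. The later rows are orthogonal to it and have norm $O(\tau^{j+1})$. Thus, for small $\tau$, the vector $q_j$ is the unique maximizer in the span of $q_j,\dots,q_{n-1}$. □

Conjugate transposition followed by reversal of the indices preserves the form (4.1). The lemma therefore applies to the Z-step as well.

## 5. A spurious attractor

Take $n=K=5$ and let $e_0,\dots,e_4$ be the standard basis. With subscripts read modulo five, define
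$$h_{ij}=\sqrt{\omega_{i+2j}}\;e_{i+2j},\qquad(\omega_0,\dots,\omega_4)=(4,16,4,1,1). \tag{5.1}$$
The subscripts $i+2j$ form the Latin square
$$\begin{bmatrix}0&2&4&1&3\\1&3&0&2&4\\2&4&1&3&0\\3&0&2&4&1\\4&1&3&0&2\end{bmatrix}.$$
Let $\zeta$ be a primitive fifth root of unity. The tensor (4.1) has an exact CPD with the nonsingular factor matrices
$$a_{ir}=\tau^i\zeta^{ir},\qquad b_{jr}=\tau^{-j}\zeta^{2jr},\qquad c_{kr}=\tfrac15\sqrt{\omega_k}\,\zeta^{-kr}. \tag{5.2}$$

The fibres in each row of $\mathcal H$ are nonzero and mutually orthogonal, and so are those in each column. By (4.2), $\mathcal X[z_j]$ is proportional to $\Delta\mathcal H[M\tilde Ve_j]$. Lemma 4.1 therefore applies to the Q-step with $Y_j^0=\mathcal H[e_j]$, and similarly to the Z-step.

It follows that the sweep, written as a map $M\mapsto M'$, is analytic in $(M,\tau)$ near $(I,0)$ and fixes $M=I$. At this fixed point none of the subdiagonal fibres is zero.

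**LEMMA 5.1.** *At $\tau=0$ and $M=I$, the derivative of the sweep has spectral radius smaller than one.*

*Proof.* Write $L=I+\xi$ and $M=I+\eta$. The first-order change of $s_{ij}$ is
$$\dot s_{ij}=\sum_{k<i}\xi_{ik}h_{kj}+\sum_{l>j}\eta_{lj}h_{il}.$$
By (4.3) and continuity, (2.3) holds for the fibres $s_{ij}$ at $\tau=0$. For $i>j$, its linearizations are
$$\langle\dot s_{ij},h_{jj}\rangle+\langle h_{ij},\dot s_{jj}\rangle=0,\qquad \langle\dot s_{ij},h_{ii}\rangle+\langle h_{ij},\dot s_{ii}\rangle=0.$$
Substitution of (5.1) gives
$$-\xi_{ij}=\eta_{2i-j,\,j}+\frac{\omega_{i+2j}}{\omega_{3j}}\,\bar\eta_{3i+3j,\,j},\qquad
-\eta'_{ij}=\xi_{i,\,3i+3j}+\frac{\omega_{i+2j}}{\omega_{3i}}\,\bar\xi_{i,\,2j-i}.$$
Here indices are reduced to $0,\dots,4$, and entries on or above the diagonal are zero. Eliminating $\xi$, we find
$$\begin{aligned}
\eta'_{20}&=\eta_{31}+\bar\eta_{41}, &\qquad \eta'_{10}&=0,\\
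\eta'_{30}&=\bar\eta_{42}, & \eta'_{21}&=\tfrac1{16}(\bar\eta_{40}+\eta_{10}),\\
\eta'_{31}&=\eta_{42}, & \eta'_{32}&=\eta_{10}+\tfrac14\bar\eta_{40}+16\eta_{21},\\
\eta'_{41}&=\eta_{30}+\tfrac14\bar\eta_{20}, & \eta'_{40}&=\tfrac1{16}\bar\eta_{32}+\tfrac14\bar\eta_{21},\\
\eta'_{42}&=\tfrac14\bar\eta_{30}+\tfrac1{16}\eta_{20}, & \eta'_{43}&=\eta_{21}+\tfrac1{16}\eta_{32}.
\end{aligned}$$
Let $u_\nu$ and $v_\nu$ be the entries $(4,1)$ and $(4,0)$ after $\nu$ applications of this map. For $\nu\ge3$,
$$u_{\nu+1}=\tfrac12u_{\nu-1}+\tfrac1{16}u_{\nu-2},\qquad v_{\nu+1}=\tfrac1{32}v_{\nu-1}+\tfrac1{16}v_{\nu-2}.$$
In each recurrence the coefficients are positive and sum to less than one. Both sequences therefore tend to zero. The displayed system then shows that every other entry tends to zero. Since this holds for every initial $\eta$, the spectral radius is smaller than one. □

The basin of this fixed point is large, because the first Q-step forgets most of its input. Call a nonzero $z\in\mathbb C^5$ *$\varepsilon$-good* if $|z(4)|\ge\varepsilon\|z\|$. Part (ii) of the following theorem is needed in section 6.

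**THEOREM 5.2.** *For every $\varepsilon\in(0,1)$ there is a nonempty open set of triples $(A,B,C)$ of nonsingular $5\times5$ matrices with the following property. For the tensor (1.1), there are a pair $(Q^\circ,Z^\circ)$ and positive numbers $f_0,w_0,\dots,w_4$ such that, whenever the first Q-step receives $\varepsilon$-good vectors:*

*(i) All steps are regular, the iterates converge to $(Q^\circ,Z^\circ)$, and $f\ge f_0$ after every sweep.*

*(ii) Let $q_0,\dots,q_4$ be the output of the first Q-step, and let $\sigma_j(z)$ be the maximum of $\|q^H\mathcal X[z]\|$ over unit vectors $q\perp q_0,\dots,q_{j-1}$. Then*
$$\big|\sigma_j(z)-w_j|z(4)|\big|\le\varepsilon w_j\|z\|\qquad\text{for all }z\in\mathbb C^5. \tag{5.3}$$

*In particular, from a Haar random start the method converges to a pair that is not an exact SGSD with probability at least $1-20\varepsilon^2$.*

*Proof.* First consider (5.2). By Lemma 5.1, there is a norm in which the derivative of the sweep at $(I,0)$ has norm smaller than one. Hence there is a closed ball $\mathcal N$ about $M=I$ on which the sweep is a contraction for all small $\tau$. The ball does not depend on $\tau$. We take it so small that $s_{10}$ stays bounded away from zero during sweeps from $\mathcal N$.

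If $z$ is $\varepsilon$-good, then
$$\tau^4\Delta^{-1}z/z(4)=e_4+O(\tau/\varepsilon).$$
Thus $\mathcal X[z]$ is proportional to $\Delta(\mathcal H[e_4]+O(\tau/\varepsilon))$. Apply Lemma 4.1, now with $Y_j^0=\mathcal H[e_4]$ for every $j$. The first Q-step is regular and returns $L=I+O(\tau/\varepsilon)$. The following Z-step is regular and returns $M=I+O(\tau/\varepsilon)$. For small $\tau$ this lies in the interior of $\mathcal N$, which proves (i).

For an arbitrary $z$, equation (4.2) gives
$$Q^H\mathcal X[z]=\tau^{-4}\Delta\big(z(4)\mathcal H[e_4]+O(\tau/\varepsilon)\|z\|\big).$$
The number $\sigma_j(z)$ is the spectral norm of rows $j,\dots,4$ of this matrix. Hence
$$\sigma_j(z)=\tau^{j-4}\big(\|h_{j4}\|\,|z(4)|+O(\tau/\varepsilon)\|z\|\big).$$
Put $w_j=\tau^{j-4}\|h_{j4}\|$ and fix $\tau$ so small that (5.3) holds with $\varepsilon/2$ in place of $\varepsilon$.

The lists of $\varepsilon$-good unit vectors form a compact set, and $\mathcal N$ is compact. Regularity, entry into the interior of $\mathcal N$, contraction of $\mathcal N$ into itself, positivity of $f$ and (5.3) therefore persist under small changes of the tensor. This gives the open set.

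Finally, a uniformly distributed unit vector in $\mathbb C^5$ fails to be $\varepsilon$-good with probability $1-(1-\varepsilon^2)^4\le4\varepsilon^2$. A union bound over the five columns completes the proof. □

By Theorem 3.2, the exact solutions always have basins of positive measure. The failure probability in Theorem 5.2 can thus approach one but cannot equal one.

## 6. Random starts with bounded condition numbers

In Theorem 5.2 the condition numbers grow as $\varepsilon$ decreases. We now fix $\varepsilon$ and take a direct sum of many copies of one tensor. A few copies may receive inputs that are not good, so we first show that ties can be disregarded.

**LEMMA 6.1.** *For almost every triple $(A,B,C)$ of nonsingular $n\times n$ matrices, the following holds. If the input of a Q-step or Z-step has an absolutely continuous distribution on $\mathbb C^{n\times n}$ or on $\mathbb F_n$, then the step is almost surely regular and its output has an absolutely continuous distribution on $\mathbb F_n$.*

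*Proof.* It suffices to treat the Q-step. In this proof, indices run from $1$ to $n$. Consider the connected manifold of all triples together with an input. The set on which some $B^Tz_j$ has a zero entry has real codimension at least two.

Fix $B$, $C$ and an input outside this set. By (1.2), $\mathcal X[z_j]=AW_j$ with $W_j$ nonsingular, so all maxima are positive. For row vectors put $\langle x,y\rangle_j=xW_jW_j^Hy^H$.

Suppose that the first nonunique maximizer occurs at index $j$. Then $A=Q\tilde A$ with $Q$ unitary, where the rows $\alpha_i$ of $\tilde A$ satisfy
$$\langle\alpha_i,\alpha_k\rangle_k=0\qquad(k<j,\ i>k), \tag{6.1}$$
and the Gram matrix of $\alpha_j,\dots,\alpha_n$ for $\langle\cdot,\cdot\rangle_j$ has a multiple eigenvalue.

Choose the rows in order. The conditions (6.1) on each row are independent, because $(\langle\alpha_i,\alpha_k\rangle_k)_{i,k<j}$ is triangular with positive diagonal. They remove $d=2\sum_{k<j}(n-k)$ real dimensions, and they leave $\alpha_j,\dots,\alpha_n$ free to be any basis of an $(n-j+1)$-dimensional space.

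The map from this basis to its Gram matrix is a submersion. Hermitian matrices with a multiple eigenvalue have codimension three. The possible $\tilde A$ therefore form a semialgebraic set of dimension at most $2n^2-d-3$. This set is invariant under left multiplication by $U(1)^{j-1}\times U(n-j+1)$, a subgroup of codimension $d$ in $U(n)$. Hence the possible $A$ have codimension at least three.

It follows that the nonregular set has codimension at least two. The regular set is thus connected and has full measure. On it, the derivative of the output with respect to the input is analytic. By (3.2), this derivative is surjective at an exact SGSD for which no two columns of $C$ are orthogonal. It is therefore surjective almost everywhere.

Now apply Fubini's theorem, and use the fact that preimages of null sets under a submersion are null. □

We also use two standard facts about Gaussian variables.

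* Decreasing the covariance of a centred Gaussian vector can only increase the probability of a symmetric convex set [1].
* Consider standard complex Gaussian matrices whose dimensions are fixed, unequal multiples of $m$. For large $m$, their extreme singular values lie between two positive constant multiples of $\sqrt m$, except with probability exponentially small in $m$ [6, section 7].

**THEOREM 6.2.** *There are constants $\kappa,c>0$ such that the following holds for every sufficiently large $R$ divisible by ten. There is an $R\times R\times R$ tensor (1.1) whose three factor matrices have condition number at most $\kappa$ and for which, from a Haar random initial $Z$:*

*(i) Almost surely, all steps of the extended QZ method are regular.*

*(ii) With probability at least $1-e^{-cR}$, we have $f\ge c\|\mathcal X\|^2$ after every sweep.*

*Proof.* Let $\varepsilon$ be an absolute constant, to be fixed below. Choose a tensor $\mathcal X_0$ satisfying both Theorem 5.2 and Lemma 6.1. Put $R=5m$, and let $\mathcal X$ be the direct sum of $m$ copies of $\mathcal X_0$ in all three modes. Its factor matrices are block diagonal, so their condition numbers do not depend on $m$.

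Number the columns of $Q$ and $Z$ from $1$ to $R$, and write $z^b\in\mathbb C^5$ for the part of $z$ in block $b$.

*Step 1: the iteration decouples.* The matrix $\mathcal X[z]$ is block diagonal, with blocks $\mathcal X_0[z^b]$. Suppose that, in the first Q-step, each of $q_1,\dots,q_{i-1}$ lies in one block. Call a block *unfinished* if it contains fewer than five of these vectors. The next maximum is the largest of the maxima in the unfinished blocks.

There are finitely many ways of assigning the earlier columns to blocks. Fix one. For $R\ge20$, every $10\times10$ submatrix of the initial $Z$ has a density. By Lemma 6.1, the maximum in each unfinished block is almost surely positive and uniquely attained. Scaling $z_i^b$ scales the maximum in block $b$ and leaves the others unchanged, so the maxima in two blocks are almost surely different. Hence $q_i$ also lies in one block. We say that this block *receives* $z_i^b$.

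The five vectors eventually selected in a block are the output of a Q-step for $\mathcal X_0$. By Lemma 6.1 and the finiteness of the set of assignments, this output has an absolutely continuous distribution.

In every subsequent maximization, the objective depends on only one block. A positive maximum is attained inside that block. By induction and Lemma 6.1, all steps are almost surely regular, and each block runs the iteration for $\mathcal X_0$. This proves (i). Fibres between different blocks vanish, so $f$ is the sum of the costs of the blocks.

*Step 2: a conditional estimate.* Consider the indices $i\le7m/2$ of the first Q-step. Call a block *clean* if all vectors it has received so far are $\varepsilon$-good. A *loss* occurs when a clean block receives a vector that is not $\varepsilon$-good.

Given $z_1,\dots,z_{i-1}$, the direction of $z_i$ is that of $z=\Pi_ig$. Here $g$ is standard complex Gaussian, and $\Pi_i$ is the projector onto the orthogonal complement of the earlier columns. Let $E_i$ be the event that the compression of $\Pi_i$ to the $m$ coordinates $z^b(4)$ is at least $\lambda I$. This event is determined by the earlier columns.

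Each $\Pi_i$ dominates the projector onto the last $3m/2$ columns of $Z$. That projector is distributed as $G(G^HG)^{-1}G^H$, with $G$ Gaussian of size $5m\times3m/2$. Its compression is at least $G_1G_1^H/\|G\|_2^2$, where $G_1$ consists of $m$ rows of $G$. Hence, for some absolute $\lambda>0$, all the events $E_i$ hold except with probability exponentially small in $m$.

Put $\delta=2^{-37}$. Choose an integer $\ell$ and then $\varepsilon\in(0,1)$ such that
$$5(1-\delta)^{\ell-1}\log(1/\delta)\le\delta,\qquad 3\varepsilon\sqrt{5\ell}\le\sqrt\lambda. \tag{6.2}$$
We claim that, on $E_i$, the conditional probability of a loss at index $i$ is at most $2\delta$.

Let $b$ range over the clean unfinished blocks. If there are none, no loss is possible. Otherwise let $w^b$ be the constant in (5.3) for the current stage of block $b$, and put
$$P=\max_b w^b|z^b(4)|,\qquad P'=\max_b w^b\|z^b\|.$$
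By (5.3), the selected singular value is at least $P-\varepsilon P'$. If a loss occurs, it is at most $2\varepsilon P'$. A loss therefore implies
$$P\le3\varepsilon P'. \tag{6.3}$$

Choose $s>0$ such that the numbers $p_b=\exp(-s^2/(w^b)^2)$ satisfy $\prod_b(1-p_b)=\delta$. Then $p_b\le1-\delta$ and $\sum_bp_b\le\log(1/\delta)$. Comparison with independent Gaussian variables of variance $\lambda$ gives
$$\Pr(P\le\sqrt\lambda\,s)\le\delta.$$
Every coordinate of $z$ has variance at most one. A union bound gives
$$\Pr(P'>\sqrt{5\ell}\,s)\le5\sum_bp_b^\ell\le\delta.$$
Outside these two events, (6.2) contradicts (6.3). This proves the claim.

*Step 3: many blocks are trapped.* Take a union bound over sets of indices and use the conditional estimate successively. The probability that a loss and $E_i$ both occur at more than $m/8$ indices is at most
$$2^{7m/2}(2\delta)^{m/8}=2^{-m}.$$

After $7m/2$ selections, $3m/2$ remain. At most $3m/4$ blocks can therefore still need two or more vectors, so at least $m/4$ blocks have received at least four. Except with exponentially small probability, at least $m/8$ of these blocks are clean.

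The fifth output vector in a block is determined by the first four. Theorem 5.2(i) thus applies to each of these clean blocks, whatever its fifth input is. After every sweep,
$$f\ge\frac m8f_0=\frac{f_0}{8\|\mathcal X_0\|^2}\,\|\mathcal X\|^2 .$$
Taking $c$ small enough proves (ii). □

## 7. Local minima of the SGSD cost

One might replace the extended QZ method by a local minimization of $f$. Graded tensors show that this approach also meets spurious solutions. Minima are counted on $\mathbb F_R\times\mathbb F_R$, that is, up to column phases. We use the indices $0,\dots,R-1$ and the matrix $\Delta$ of section 4.

**THEOREM 7.1.** *Let $R\ge3$, let $C\in\mathbb C^{K\times R}$ have full column rank, and let all minors of $A_0,B_0\in\mathbb C^{R\times R}$ be nonzero. For every sufficiently small $\tau>0$, the cost $f$ of the CPD with factor matrices $\Delta A_0$, $\Delta^{-1}B_0$ and $C$ has at least*
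$$N_R=\prod_{j=1}^{R-1}\binom Rj=\exp\big(R^2/2-O(R\log R)\big)$$
*local minima with positive definite Hessian, and exactly $R!$ global minima. Both statements persist under small changes of the factor matrices.*

*Conversely, the cost $f$ of an arbitrary $R\times R\times K$ tensor has at most $7^{4R^2}$ strict local minima.*

*Proof.* The tensor has the form (4.1) with $H_k=A_0D_k(C)B_0^T$. Let $\alpha_i$, $\beta_i$, $x_i$ and $y_i$ be the transposed rows of $A_0$, $B_0$, $LA_0$ and $M^TB_0$, respectively. By (4.3), the function $\tau^{-2}f$ extends analytically to $\tau=0$, where it equals
$$\sum_{j=1}^{R-1}\|C(x_j*y_{j-1})\|^2. \tag{7.1}$$
The variables in the $j$th term range over the affine spaces
$$x_j\in\alpha_j+\operatorname{span}(\alpha_0,\dots,\alpha_{j-1}),\qquad y_{j-1}\in\beta_{j-1}+\operatorname{span}(\beta_j,\dots,\beta_{R-1}).$$
Different terms involve disjoint sets of coordinates, and together they involve all coordinates of $L$ and $M$.

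For each $j$, choose a set $S_j$ of $j$ indices. By the assumption on the minors, there is a unique $x_j$ that vanishes on $S_j$, and all its other entries are nonzero. Likewise, there is a unique $y_{j-1}$ that vanishes outside $S_j$, and all its entries in $S_j$ are nonzero. These choices give a zero of (7.1). Different sequences $(S_j)$ give different zeros, so we obtain $N_R$ of them.

At such a zero, suppose that a tangent vector satisfies
$$\dot x_j*y_{j-1}+x_j*\dot y_{j-1}=0.$$
Then $\dot x_j$ vanishes on $S_j$ and $\dot y_{j-1}$ vanishes outside $S_j$. The assumption on the minors gives $\dot x_j=\dot y_{j-1}=0$. Since $C$ is injective, the Hessian of (7.1) is positive definite.

By the implicit function theorem, all $N_R$ minima persist for small $\tau>0$, and then under small changes of the factors. The number of global minima follows from subsection 1.3, and the asymptotic formula for $N_R$ follows from Stirling's formula.

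For the upper bound, consider the critical set of $f$ in $U(R)\times U(R)$. It is defined by polynomial equations of degree at most four in $4R^2$ real variables. Milnor's bound [9] states that equations of degree at most $d$ in $n$ real variables define a set with at most $d(2d-1)^{n-1}$ connected components. The critical set thus has at most $7^{4R^2}$ components.

The function $f$ is constant on each component. A component that contains a strict local minimum therefore projects to that single point of $\mathbb F_R\times\mathbb F_R$. □

For example, $N_3=9$, $N_4=96$ and $N_5=2500$, against $6$, $24$ and $120$ global minima.

The proof also shows what the additional minima return. Put $S_0=\emptyset$ and let $S_R$ contain all indices. As $\tau\to0$, the diagonal fibre $t_{jj}$ tends to $C(x_j*y_j)$, and $x_j*y_j$ has support $S_{j+1}\setminus S_j$. Unless the sets are nested, some diagonal fibre is therefore a mixture of at least two columns of $C$. Reading the third factor matrix from the diagonals, as in the SGSD1-CP and SGSD3-CP methods of [10], then gives a wrong answer.

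## 8. Conclusion

For a complex CPD with two factor matrices of full column rank and no zero column in the third, the extended QZ method converges locally. Its asymptotic rate is governed by the angles in the third factor matrix. The global behaviour is different. Even with exact data, a unique CPD and uniformly bounded condition numbers, the probability of success from a random start can be exponentially small. For ill-conditioned factors, the SGSD cost can also have $\exp(\Theta(R^2))$ strict local minima.

The negative results are worst-case constructions. The constant $\kappa$ obtained in Theorem 6.2 is very large, and we make no claim about randomly drawn factor matrices. The results do show that a general guarantee for the method must address its initialization. A start computed from a matrix pencil gives such a guarantee in the square case, when no two columns of $C$ are proportional and the noise is sufficiently small. Since reduction to a pencil can worsen the conditioning considerably [3], it would be useful to know how much noise this combination tolerates.
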